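# A Rounds vs. Queries Lower Bound for Every Boolean Function in Noisy Computation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that a parallel decision tree with noise parameter $\varepsilon$ needs $\Omega(d\log^{(r)}_{1/\varepsilon}d)$ queries to compute a total Boolean function of degree $d$ in $r$ rounds, for every $r\le\log^*_{1/\varepsilon}d-5$. Goyal and Saks [*Theory of Computing* 6, 2010] proved such a bound for OR, where it is tight, and asked about other functions. Without noise, we show that a randomized tree with $r$ rounds needs at least $d/(9r)$ queries, for every $r$. Hence every nontrivial monotone property of $v$-vertex graphs needs $\Omega(v^2/r)$ queries in $r$ rounds. This proves the randomized Aanderaa–Karp–Rosenberg conjecture for algorithms with a bounded number of rounds.

**Key words and phrases:** noisy computation, tradeoff lower bound, decision trees, polynomial degree, graph properties

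## 1 Introduction

An algorithm whose queries are answered unreliably can protect itself by repeating them. It can often save repetitions by first finding out which answers matter, but this takes rounds of adaptivity. In this paper we prove a lower bound on this tradeoff that applies to all total Boolean functions. The method also gives a tradeoff for randomized decision trees without noise.

### 1.1 Noisy Boolean decision trees

In the *random noise model* of Feige, Raghavan, Peleg and Upfal [6], each query to an input bit independently returns the wrong value with probability $\varepsilon$. A *parallel noisy decision tree* (PNDT) makes its queries in rounds, choosing each round from the answers to earlier ones.

Every function of $n$ bits can be computed in one round with $O(n\log n)$ noisy queries. For PARITY and MAJORITY this is optimal with any number of rounds, whereas $O(n)$ queries suffice for OR [6]. Newman [14] computed OR with $O(n)$ queries in $O(\log^* n)$ rounds. Goyal and Saks [7] then showed that OR takes $\Theta(n\log^{(r)}n)$ queries in $r$ rounds, for $r\le\log^*n-O(1)$. They asked for tradeoffs for other functions and, more ambitiously, for a combinatorial characterization of the tradeoff of an arbitrary function.

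Earlier lower bounds on the cost of noise for general functions are tied to the sensitivity $s$. Reischuk and Schmeltz [15] proved $\Omega(s\log s)$ for one round. The argument of [7], applied at a most sensitive input, gives $\Omega(s\log^{(r)}s)$. For unrestricted rounds, Gu, Li and Xu [8] proved $\Omega(I\log I)$, where $I$ is the total influence, as a consequence of a general bound that is always $O(s\log s)$.

These bounds can be far below the number of variables. The AND of $\sqrt n$ disjoint ORs of size $\sqrt n$ has sensitivity $\sqrt n$. The property that a $v$-vertex graph has no isolated vertex has sensitivity $O(v)$.

We show that the lower bound for OR holds for every function, with $n$ replaced by the degree of the real multilinear polynomial that represents it. Notation is collected in Section 2.

**Theorem 1.1.** *Let $\varepsilon\in(0,1/2)$, let $f:\{0,1\}^n\to\{0,1\}$ have degree $d$, and let $r$ be a positive integer with $\log^{(r)}_{1/\varepsilon}d\ge100$. Any randomized PNDT that computes $f$ in $r$ rounds with error probability at most $1/3$, under random noise with parameter $\varepsilon$, makes at least*
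$$\frac1{81}\,d\,\log^{(r)}_{1/\varepsilon}d$$
*queries in the worst case.*

The hypothesis on $r$ holds whenever $r\le\log^*_{1/\varepsilon}d-5$. For fixed $\varepsilon$, the two ends of the tradeoff are as follows: (1) one round needs $\Omega(d\log d)$ queries, and (2) a tree with $O(d)$ queries needs $\log^*_{1/\varepsilon}d-O(1)$ rounds.

The OR of $d$ bits has degree $d$. So for fixed $\varepsilon$ and $r\le\log^*_{1/\varepsilon}d-C(\varepsilon)$, the algorithm of [7, Section 3] shows that Theorem 1.1 is optimal in terms of $d$ and $r$, up to a constant factor. In this range OR is an easiest function of its degree.

The proof follows the round elimination scheme of [7], in which the heavily queried variables of a round are revealed exactly. For OR, the rest of the round leaves a smaller copy of the same search problem. A general function offers no such copy. We track instead the norm of the commutator of the tree's acceptance probability with Huang's signed adjacency matrix of the cube [11]. This norm is large if the tree computes a function of full degree. Our main lemma says that lightly repeated noisy queries cannot turn a very small norm into a large one, even when they touch every variable.

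### 1.2 Noise-free trees and graph properties

Without noise we speak of a *parallel decision tree* (PDT). The simpler half of our argument gives the following bound.

**Theorem 1.2.** *Let $f:\{0,1\}^n\to\{0,1\}$ have degree $d$, and let $r\ge1$. Any randomized PDT that computes $f$ in $r$ rounds with error probability at most $1/3$ makes at least $d/(9r)$ queries in the worst case.*

A *graph property* is a Boolean function of the $\binom v2$ possible edges on $v$ vertices that is invariant under relabeling the vertices. It is *nontrivial* if it is not constant. Rivest and Vuillemin [16] proved that every nontrivial monotone graph property needs $\Omega(v^2)$ deterministic queries. The randomized Aanderaa–Karp–Rosenberg conjecture asserts the same for randomized trees. Hajnal [9] proved $\Omega(v^{4/3})$, Chakrabarti and Khot [4] gained a factor $\log^{1/3}v$, and Sun [18] recently obtained $\Omega(v^{3/2})$.

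**Corollary 1.3.** *There are absolute constants $c>0$ and $v_0$ such that the following hold for every nontrivial monotone graph property on $v\ge v_0$ vertices, with error probability at most $1/3$.*

1. *For every $r\ge1$, a randomized PDT with $r$ rounds needs at least $cv^2/r$ queries.*
2. *If $\varepsilon\in(0,1/2)$, $r\ge 1$ and $\log^{(r)}_{1/\varepsilon}v\ge100$, a randomized PNDT with $r$ rounds and noise parameter $\varepsilon$ needs at least $cv^2\log^{(r)}_{1/\varepsilon}v$ queries.*

Part 1 gives the conjectured bound for $O(1)$ rounds and $v^{2-o(1)}$ for $v^{o(1)}$ rounds. It improves on $v^{3/2}$ whenever $r=o(\sqrt v)$, but does not improve the bound for unrestricted rounds. Part 2 shows that no nontrivial monotone graph property can be decided with $O(v^2)$ noisy queries in fewer than $\log^*_{1/\varepsilon}v-O(1)$ rounds.

Our potential function is a relative of the spectral adversary bound [2, 10]. Aaronson, Ben-David, Kothari, Rao and Tal [1] used Huang's theorem to bound degree by quantum query complexity, and deduced the quantum version of the conjecture. Jeffery, Magniez and de Wolf [12] gave an adversary bound for parallel queries. Carolan, Gilani and Vempati [3] used it to prove parallel lower bounds for read-once formulas and symmetric functions. Theorem 1.2 can be viewed as a parallel adversary argument that keeps Huang's signs. The main new ingredient is the treatment of noise in Section 4.

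**Organization of the paper.** Section 2 gives definitions and some facts about matrices. Section 3 introduces the potential function and proves Theorem 1.2. Section 4 proves Theorem 1.1. Section 5 treats graph properties and other examples, and Section 6 lists open problems.

## 2 Preliminaries

A deterministic parallel tree is a finite rooted tree whose leaves are labeled 0 or 1. Each internal node carries a list of variables, with repetitions allowed, and has one child for each possible list of answers. The tree has *$r$ rounds and $Q$ queries* if every root-to-leaf path has at most $r$ internal nodes, whose lists have total length at most $Q$. A randomized tree is a distribution over deterministic trees with these bounds.

In a PDT all answers are correct. In a PNDT each answer is flipped independently with probability $\varepsilon$. The adversarial noise models of [7] allow this noise distribution, so our lower bounds hold in those models too.

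The *acceptance function* $g:\{0,1\}^n\to[0,1]$ of a tree gives its probability of outputting 1. The tree computes $f$ with error probability at most $\delta$ if $|g(x)-f(x)|\le\delta$ for all $x$.

### 2.1 Degree

Write $|x|=\sum_i x_i$. The coefficient of $x_1\cdots x_n$ in the multilinear polynomial of $f$ is $\pm\sum_x(-1)^{|x|}f(x)$. Thus $f$ has *full degree* $n$ exactly when this sum is nonzero.

It suffices to prove Theorems 1.1 and 1.2 for functions of full degree. Given $f$ of degree $d\ge1$, choose a monomial of degree $d$ in $f$ and set all other variables to 0. The restricted function has $d$ variables and degree $d$. A tree for $f$ yields a randomized tree for the restriction with the same bounds, since queries to fixed variables can be answered using internal randomness.

### 2.2 Iterated logarithms

For $b\ge2$, let $\log_b^{(0)}x=x$ and $\log_b^{(j)}x=\log_b\log_b^{(j-1)}x$. Any hypothesis on $\log_b^{(r)}x$ includes the assumption that it is defined. These numbers decrease with $j$. We write $\log_b^*x$ for the least $j$ with $\log_b^{(j)}x\le1$. If $r\le\log_b^*x-5$, then $\log_b^{(r+4)}x>1$, and so $\log_b^{(r)}x>2^{16}$.

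### 2.3 Matrices

All matrices are real, with rows and columns indexed by $\{0,1\}^n$. We write $\|M\|$ for the operator norm, $M\circ M'$ for the entrywise product, and $[M,M']=MM'-M'M$. A function $g$ on the cube is identified with the diagonal matrix of its values, so that
$$[M,g](x,y)=M(x,y)\,\bigl(g(y)-g(x)\bigr).$$
Let $x^i$ denote $x$ with bit $i$ flipped. An *edge matrix* is a matrix whose nonzero entries all lie in positions $(x,x^i)$.

**Proposition 2.1.**

1. *If $g$ takes values in $[0,1]$, then $\|[M,g]\|\le\|M\|$.*
2. *Suppose every row of $X$ has Euclidean norm at most $\alpha$, every column of $Y$ has Euclidean norm at most $\beta$, and all entries of $M$ lie in $[-1,1]$. Then $\|M\circ X\circ Y\|\le\alpha\beta$.*
3. *If $(P_t)$ is a finite family of nonnegative functions with $\sum_tP_t=1$, then $\|\sum_t\sqrt{P_t}\,M_t\sqrt{P_t}\|\le\max_t\|M_t\|$.*
4. *Let $M$ be an edge matrix. Obtain $M'$ by multiplying each entry $M(x,x^i)$ by a number $w(i,x_i)\in[-W,W]$. Then $\|M'\|\le2W\|M\|$.*

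*Proof.* Part 1 follows from $[M,g]=[M,g-\frac12]$ and $\|g-\frac12\|\le\frac12$.

For parts 2 and 3, let $u,u'$ be unit vectors. By Cauchy–Schwarz,
$$\sum_{x,y}|u_xX(x,y)|\,|u'_yY(x,y)|\le\alpha\beta
\qquad\text{and}\qquad
\sum_t\|\sqrt{P_t}\,u\|\,\|\sqrt{P_t}\,u'\|\le1 .$$
These give the required bounds on the two bilinear forms.

For part 4, write $M=M_0+M_1$, where $M_a$ keeps the entries $(x,x^i)$ with $x_i=a$. The matrix $M_0$ consists of the submatrices of $M$ with rows of weight $k$ and columns of weight $k+1$. For different $k$ these use disjoint rows and disjoint columns, so $\|M_0\|\le\|M\|$. Likewise $\|M_1\|\le\|M\|$.

For $\sigma\in\{-1,1\}^n$, multiplying every entry $(x,x^i)$ of an edge matrix by $\sigma_i$ is conjugation by the diagonal matrix $\prod_i\sigma_i^{x_i}$. This preserves the norm. By convexity, multipliers $w_i\in[-W,W]$ increase the norm by a factor at most $W$. Apply this separately to $M_0$ and $M_1$. □

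## 3 Tradeoff lower bounds without noise

For $i\in[n]$, let $B_i$ be the symmetric edge matrix with
$$B_i(x,x^i)=(-1)^{x_1+\dots+x_{i-1}}$$
and all other entries zero. Then $B_i^2=I$. For $i<j$, flipping bit $i$ changes the sign used by $B_j$, while flipping bit $j$ does not change the sign used by $B_i$. Hence $B_iB_j=-B_jB_i$. For $S\subseteq[n]$, the matrix $B_S=\sum_{i\in S}B_i$ therefore satisfies
$$B_S^2=|S|\,I,\qquad\|B_S\|=\sqrt{|S|}.\tag{3.1}$$
The matrix $B=B_{[n]}$ is Huang's matrix [11]; for its description by anticommuting operators see [13].

**Definition 3.1.** For $g:\{0,1\}^n\to\mathbb R$, let $\Lambda(g)=\|[B,g]\|$.

The function $\Lambda$ is convex and vanishes on constants. By Proposition 2.1(1), it is at most $\sqrt n$ on functions with values in $[0,1]$. Any approximation to a function of full degree comes within a constant factor of this maximum. The choice of eigenvector in the following proof is Huang's.

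**Lemma 3.2.** *Let $f:\{0,1\}^n\to\{0,1\}$ have degree $n\ge1$, and suppose $|g(x)-f(x)|\le1/3$ for all $x$. Then $\Lambda(g)\ge\sqrt n/3$.*

*Proof.* Let $\chi(x)=(-1)^{|x|}$. Since $f$ has full degree, $\sum_x\chi(x)(2f(x)-1)\ne0$. So $\chi\cdot(2f-1)$ is constant on some set $U$ with $|U|>2^{n-1}$.

The matrix $B$ is symmetric, has trace zero, and satisfies $B^2=nI$. Its eigenspace for $\sqrt n$ therefore has dimension $2^{n-1}$, and contains a unit vector $u$ supported on $U$. Since $B$ is an edge matrix, $B\chi=-\chi B$, and so $B\chi u=-\sqrt n\,\chi u$.

Put $h=g-\frac12$. Then
$$\langle u,[B,g]\chi u\rangle=\langle Bu,h\chi u\rangle-\langle u,hB\chi u\rangle=2\sqrt n\sum_{x\in U}u_x^2\,h(x)\chi(x).$$
Everywhere $h$ has the sign of $2f-1$ and $|h|\ge1/6$. Thus $h\chi$ has constant sign on $U$, and the right side has absolute value at least $\sqrt n/3$. Both $u$ and $\chi u$ are unit vectors, so the lemma follows. □

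The next lemma bounds the effect of learning a fixed set of variables exactly.

**Lemma 3.3.** *Let $H\subseteq[n]$, and let $g_z:\{0,1\}^n\to[0,1]$ be given for each $z\in\{0,1\}^H$. Define $g(x)=g_{x_H}(x)$, where $x_H$ is the restriction of $x$ to $H$. Then*
$$\Lambda(g)\le\sqrt{|H|}+\max_z\Lambda(g_z).$$

*Proof.* Write $[B,g]=[B_H,g]+[B_{[n]\setminus H},g]$. The first term has norm at most $\sqrt{|H|}$, by (3.1) and Proposition 2.1(1). The second is block diagonal, with one block for each subcube $\{x:x_H=z\}$. That block is a principal submatrix of $[B,g_z]$, so its norm is at most $\Lambda(g_z)$. □

*Proof of Theorem 1.2.* We may assume $d=n$. Consider a deterministic PDT with $r$ rounds and $Q$ queries. Apply Lemma 3.3 at each node, from the leaves up, with $H$ the set of variables queried there. The acceptance function satisfies
$$\Lambda(g)\le\max\bigl(\sqrt{k_1}+\dots+\sqrt{k_r}\bigr)\le\sqrt{rQ},$$
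where the maximum is over root-to-leaf paths and $k_j$ is the number of queries in round $j$ of the path. By convexity the bound $\Lambda(g)\le\sqrt{rQ}$ also holds for randomized PDTs. Lemma 3.2 now gives $rQ\ge n/9$. □

## 4 Tradeoff lower bounds with noise

The argument of Section 3 says nothing once $Q\ge n$, since the first round can then touch every variable. We must use the fact that a variable queried only a few times remains uncertain. We prove the following statement about arbitrary PNDTs.

**Theorem 4.1.** *Let $\varepsilon\in(0,1/2)$ and $q\ge1$, and let $n,r$ be positive integers with $\log^{(r)}_{1/\varepsilon}n\ge100$. The acceptance function $g$ of any randomized PNDT on $n$ variables with noise parameter $\varepsilon$, $r$ rounds and $qn$ queries satisfies*
$$\Lambda(g)\le3\sqrt{\frac{qn}{\log^{(r)}_{1/\varepsilon}n}}.$$

*Proof of Theorem 1.1.* We may assume $d=n$. Suppose the tree makes $Q$ queries, and put $q=\max(1,Q/n)$. Lemma 3.2 and Theorem 4.1 give $q\ge\frac1{81}\log^{(r)}_{1/\varepsilon}n$. The right side exceeds 1, so $q=Q/n$. □

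Here is the idea behind Theorem 4.1. For a one-round tree that queries each variable a bounded number of times, the rows of $[B,g]$ have bounded Euclidean norm. Summing the absolute values in a row then gives only the useless bound $\Lambda(g)=O(\sqrt n)$. However, the double commutator $[[B,g],g]$ contains the *squares* of the differences $g(y)-g(x)$, so its norm is bounded. We show that the double commutator controls $\Lambda(g)$, and that it stays small when later rounds of small potential are added.

### 4.1 The smoothing lemma

**Lemma 4.2.** *Every $g:\{0,1\}^n\to\mathbb R$ satisfies $\Lambda(g)^2\le\sqrt n\,\|[[B,g],g]\|$.*

*Proof.* Let $C=[B,g]$. Since $B^2=nI$, we have $BC+CB=[B^2,g]=0$. Taking the commutator of this identity with $g$ gives
$$2C^2+B[C,g]+[C,g]B=0 .$$
Hence $\|C^2\|\le\sqrt n\,\|[C,g]\|$. The matrix $C$ is antisymmetric, so $\|C^2\|=\|C^{\mathsf T}C\|=\|C\|^2$. □

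Let $K\ge1$. A *$K$-bounded observation* of $x$ is a random tuple $t=(t_1,\dots,t_n)$, with finitely many values, whose distribution has the form
$$P_t(x)=\prod_{i=1}^n p_i(t_i\mid x_i).$$
Here each $p_i(\cdot\mid a)$ is a strictly positive probability distribution, and every ratio $p_i(t_i\mid1)/p_i(t_i\mid0)$ lies in $[1/K,K]$. The answers to a round that queries each variable at most $m$ times form a $(1/\varepsilon)^m$-bounded observation.

**Lemma 4.3.** *For a $K$-bounded observation and any edge matrices $M_t$,*
$$\Bigl\|\sum_tM_tP_t\Bigr\|\le2\sqrt K\,\max_t\|M_t\| .$$

*Proof.* We have $M_tP_t=\sqrt{P_t}\,M'_t\sqrt{P_t}$, where $M'_t=P_t^{-1/2}M_tP_t^{1/2}$. The matrix $M'_t$ is obtained by multiplying the entry $M_t(x,x^i)$ by
$$\sqrt{p_i(t_i\mid1-x_i)\,/\,p_i(t_i\mid x_i)} .$$
For fixed $t$, this number depends only on $i$ and $x_i$, and is at most $\sqrt K$. Proposition 2.1(4) gives $\|M'_t\|\le2\sqrt K\|M_t\|$. Now apply Proposition 2.1(3). □

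**Lemma 4.4 (Smoothing).** *Fix a $K$-bounded observation. For each $t$, let $g_t:\{0,1\}^n\to[0,1]$ satisfy $\Lambda(g_t)\le\lambda$. Then $g=\sum_tP_tg_t$ satisfies*
$$\Lambda(g)^2\le K\sqrt n\,\Bigl(6\lambda+\frac14\Bigr).$$

*Proof.* A change in $g$ along an edge comes partly from the observation and partly from the functions $g_t$. We separate these parts in two ways. Define edge matrices by setting, for adjacent $x$ and $y$, $\Delta(x,y)=g(y)-g(x)$ and
$$\begin{aligned}
X(x,y)&=\sum_t\bigl(P_t(y)-P_t(x)\bigr)g_t(x), &\qquad E(x,y)&=\sum_tP_t(y)\bigl(g_t(y)-g_t(x)\bigr),\\
Y(x,y)&=\sum_t\bigl(P_t(y)-P_t(x)\bigr)g_t(y), & F(x,y)&=\sum_tP_t(x)\bigl(g_t(y)-g_t(x)\bigr).
\end{aligned}$$
Then $\Delta=X+E=Y+F$, while $Y=-X^{\mathsf T}$ and $F=-E^{\mathsf T}$. Consequently
$$[[B,g],g]=B\circ\Delta\circ\Delta=B\circ X\circ Y+(B\circ E)\circ\Delta+(B\circ F)\circ X.\tag{4.1}$$
We bound the three terms in turn.

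*The first term.* Fix $x$, and draw $t$ with probability $P_t(x)$. Let
$$\xi_i=\frac{P_t(x^i)}{P_t(x)}-1 .$$
Each $\xi_i$ depends only on $t_i$, so these random variables are independent. They have mean zero. Since $0\le\xi_i+1\le K$, we also have $\mathbb E[\xi_i^2]\le\mathbb E[(\xi_i+1)^2]\le K$. Furthermore,
$$X(x,x^i)=\mathbb E\bigl[\xi_i\,(g_t(x)-\tfrac12)\bigr].$$
Bessel's inequality for the orthogonal family $(\xi_i)$ gives
$$\sum_iX(x,x^i)^2\le K\,\mathbb E\bigl[(g_t(x)-\tfrac12)^2\bigr]\le K/4 .$$
Thus the rows of $X$, and hence the columns of $Y$, have Euclidean norm at most $\sqrt K/2$. By Proposition 2.1(2),
$$\|B\circ X\circ Y\|\le K/4.\tag{4.2}$$

*The second term.* Comparing entries shows that $B\circ E=\sum_t[B,g_t]P_t$. Also $B\circ F=-(B\circ E)^{\mathsf T}$. Lemma 4.3 therefore gives
$$\|B\circ E\|=\|B\circ F\|\le2\sqrt K\,\lambda.\tag{4.3}$$
Since $(B\circ E)\circ\Delta=[B\circ E,g]$ and $g$ takes values in $[0,1]$, Proposition 2.1(1) yields
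$$\|(B\circ E)\circ\Delta\|\le2\sqrt K\,\lambda.\tag{4.4}$$

*The third term.* Because $\sum_tP_t(y)=1$, adjacent $x,y$ satisfy
$$X(x,y)=\sum_t\bigl(g_t(x)-g(x)\bigr)P_t(y).$$
It follows that
$$(B\circ F)\circ X=\sum_t(g_t-g)\,(B\circ F)\,P_t .$$
Each $(g_t-g)(B\circ F)$ is an edge matrix of norm at most $\|B\circ F\|$. By Lemma 4.3 and (4.3),
$$\|(B\circ F)\circ X\|\le4K\lambda.\tag{4.5}$$

Substituting (4.2), (4.4) and (4.5) into (4.1) gives $\|[[B,g],g]\|\le K(6\lambda+\frac14)$. Lemma 4.2 completes the proof. □

### 4.2 The round elimination lemma

Fix $n$, $q$ and $\varepsilon$, and put $b=1/\varepsilon$. Let $a_j$ be the maximum of $\Lambda(g)/\sqrt n$ over the acceptance functions of randomized PNDTs on $n$ variables with $j$ rounds and $qn$ queries. By convexity, it suffices to take the maximum over deterministic PNDTs. A tree with no rounds has a constant acceptance function, so $a_0=0$.

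**Lemma 4.5 (Round elimination).** *For every integer $j\ge1$ and real $m>0$,*
$$a_j\le\sqrt{\frac qm}+\sqrt{b^m\Bigl(6a_{j-1}+\frac1{4\sqrt n}\Bigr)} .$$

*Proof.* Take a deterministic PNDT with $j$ rounds, $qn$ queries and acceptance function $g$. Let $H$ be the set of variables queried more than $m$ times in the first round. Then $|H|\le qn/m$.

Write the first-round answers as $(s,t)$, where $s$ contains the answers for variables in $H$ and $t$ contains the rest. Given $x$, the two parts are independent. The probability of $s$ is a function $R_s(x_H)$. The part $t$ is a $b^m$-bounded observation, with $t_i$ empty for $i\in H$; let $P_t(x)$ be its probability.

Let $g_{s,t}$ be the acceptance function of the subtree reached by the answers $(s,t)$. For $z\in\{0,1\}^H$, define
$$h_{z,t}=\sum_sR_s(z)\,g_{s,t},\qquad h_z=\sum_tP_t\,h_{z,t}.$$
Later rounds have fresh noise, so $g(x)=h_{x_H}(x)$.

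Each $h_{z,t}$ is a convex combination of acceptance functions of trees with $j-1$ rounds and $qn$ queries. Hence $\Lambda(h_{z,t})\le a_{j-1}\sqrt n$. Lemma 4.4 gives
$$\frac{\Lambda(h_z)^2}{n}\le b^m\Bigl(6a_{j-1}+\frac1{4\sqrt n}\Bigr).$$
Finally, Lemma 3.3 gives $\Lambda(g)\le\sqrt{qn/m}+\max_z\Lambda(h_z)$. Divide by $\sqrt n$. □

### 4.3 Proof of Theorem 4.1

Let $\ell_j=\log_b^{(j)}n$, so that $n=\ell_0>\ell_1>\dots>\ell_r\ge100$. We prove by induction that
$$a_j\le3\sqrt{q/\ell_j}\qquad(0\le j\le r).$$
The case $j=r$ is the theorem, and the case $j=0$ is immediate.

For $j\ge1$, apply Lemma 4.5 with $m=\ell_j/4$. The first term equals $2\sqrt{q/\ell_j}$. For the second term, note that $b^m=\ell_{j-1}^{1/4}$ and $1/\sqrt n\le\sqrt{q/\ell_{j-1}}$. Using the induction hypothesis, $q\ge1$ and $b>2$, we get
$$b^m\Bigl(6a_{j-1}+\frac1{4\sqrt n}\Bigr)\le19\sqrt q\;\ell_{j-1}^{-1/4}\le19\,q\,2^{-\ell_j/4}\le\frac q{\ell_j}.$$
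The last step holds because $19\ell\le2^{\ell/4}$ for all $\ell\ge100$. The second term is therefore at most $\sqrt{q/\ell_j}$, which completes the induction. □

## 5 Graph properties and other examples

We use the following result of Dodis and Khanna [5], in the form stated in [1, Theorem 25].

**Theorem 5.1 (Dodis and Khanna).** *Every nontrivial monotone graph property on $v$ vertices has degree $\Omega(v^2)$ as a multilinear polynomial over $\mathbb F_2$, with an absolute implied constant.*

*Proof of Corollary 1.3.* The real multilinear polynomial of a Boolean function has integer coefficients. Reducing them modulo 2 gives its polynomial over $\mathbb F_2$. So the real degree $d$ of the property is at least $c_0v^2$, for an absolute constant $c_0>0$.

Part 1 follows from Theorem 1.2. For part 2, take $v_0\ge1/c_0$. Then $d\ge v$, so $\log^{(r)}_{1/\varepsilon}d\ge\log^{(r)}_{1/\varepsilon}v\ge100$, and Theorem 1.1 applies. □

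Two other standard families have full degree, and so obey the same noisy lower bound as OR on all $n$ variables.

**Corollary 5.2.** *Suppose $f:\{0,1\}^n\to\{0,1\}$ satisfies one of the following conditions.*

1. *It is given by a formula in AND, OR and NOT in which each variable appears exactly once.*
2. *It is invariant under a transitive group of permutations of the variables, $n$ is a prime power, and $f(0^n)\ne f(1^n)$.*

*If $\varepsilon\in(0,1/2)$, $r\ge1$ and $\log^{(r)}_{1/\varepsilon}n\ge100$, then any $r$-round randomized PNDT for $f$ with noise parameter $\varepsilon$ and error probability at most $1/3$ makes at least $\frac1{81}n\log^{(r)}_{1/\varepsilon}n$ queries.*

*Proof.* By Theorem 1.1 it suffices to show that $f$ has degree $n$.

In the first case, negation preserves the degree of a nonconstant function, and the AND of nonconstant functions on disjoint variables has the sum of their degrees. Induction on the formula gives degree $n$.

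The second case is the counting argument of Rivest and Vuillemin [16]. Let $n$ be a power of the prime $p$, and let $O$ be an orbit of inputs of weight $k$, with $0<k<n$. By transitivity, every coordinate equals 1 in the same number of members of $O$. So $n$ divides $k|O|$, and hence $p$ divides $|O|$. Therefore
$$\sum_x(-1)^{|x|}f(x)\equiv f(0^n)+(-1)^nf(1^n)\equiv\pm1\pmod p ,$$
and the sum is nonzero. □

## 6 Future work

Theorem 1.1 determines the least possible $r$-round noisy complexity among functions of a given degree, in the range stated in Section 1.1. It does not give the characterization that Goyal and Saks hoped for: OR and PARITY have the same degree and different tradeoffs. Which functions of full degree, and which monotone graph properties, have the same tradeoff as OR?

We do not know the best dependence on $r$ in Theorem 1.2. Some polynomial loss is unavoidable. The balanced NAND tree has full degree, yet it can be evaluated with $O(n^{0.754})$ randomized queries [17], and hence in that many rounds. For monotone graph properties, removing the factor $r$ from Corollary 1.3 would prove the randomized Aanderaa–Karp–Rosenberg conjecture in full.
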